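# Feasible sub-modular flows with a sub-cubic number of exchange capacity computations

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a randomized algorithm which, from one base and an exchange capacity oracle, finds a feasible sub-modular flow on $n$ vertices or a set proving that none exists. For arbitrary real data it makes $\tilde{\mathcal O}(n^{5/2})$ oracle calls in expectation, and a number of arithmetic operations polynomial in $n$. The best earlier bound on the calls that does not depend on the data was $\mathcal O(n^3)$.

**Keywords:** sub-modular flows, push-relabel algorithms, exchange capacities, strongly polynomial algorithms.

## 1 Introduction

Push-relabel algorithms for sub-modular flows access the sub-modular function through exchange capacities. Frasinaru and Olariu [6] obtain an $\mathcal O(n^5)$ bound for a variant of the algorithm of Frank and Miklós [5]. The best strongly polynomial bound known to us is $\mathcal O(n^3)$ oracle calls, due to Fujishige and Zhang ([8], [9]). We lower it to $\tilde{\mathcal O}(n^{5/2})$ expected calls (Theorem 5.1), where $\tilde{\mathcal O}$ hides powers of $\log n$. The remaining work is a polynomial of higher degree, so the running time improves only when the oracle is expensive.

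With a *value* oracle, cutting plane methods need about $n^2$ evaluations. See [13] for sub-modular flows in weakly polynomial time, and Ene and Nguyen [3] for strongly polynomial minimization. These methods compute about $n$ greedy bases, each of which may take order $n^2$ exchanges, so they do not give a sub-cubic bound in our model.

Several of our tools have known sources. Lemma 3.1 is a local version of the algorithms in [5] and [8]. Contracting cycles of large arcs is standard (see [11]), and [3] also carries one potential through all contractions. Lemma 3.3 splits the vertices as in the ancestor trees of [2]. Choosing an order by a convex program goes back to Kahn and Kim [12]. Lemma 3.5 adds an entropy term to the inscribed ellipsoid method [14]. The loads in Section 4 come from the vertex cover algorithm of [1].

## 2 Sub-modular flows

Let $G=(V,A)$ be a digraph without multiple arcs, $n=|V|$, and let $f\le g$ be real bounds on the arcs. Let $b$ be sub-modular, with $b(\varnothing)=b(V)=0$. For $x\in\mathbb R^A$, denote by $\delta_x^-(Z)$ and $\delta_x^+(Z)$ the totals of $x$ on the arcs entering and leaving $Z$. The function $\Psi_x=\delta^-_x-\delta_x^+$ is modular, and we regard it as a vector.

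The *bases* of a sub-modular function $h$ form the polyhedron
$$B(h)=\{y:\ y(Z)\le h(Z)\ \forall Z\subseteq V,\ y(V)=h(V)\}.$$
A set $Z$ is *tight* for $y$ if $y(Z)=h(Z)$. A *feasible sub-modular flow* is an $x$ with $f\le x\le g$ and $\Psi_x\in B(b)$. Put
$$F(Z)=b(Z)-\delta_f^-(Z)+\delta_g^+(Z),$$
and call $Z$ *violating* if $F(Z)<0$.

**Theorem 2.1.** ([4]) *A feasible sub-modular flow exists if and only if there is no violating set.*

We use the following facts about a sub-modular $h$ with $h(\varnothing)=0$ (see [7]).

- **(F1)** Every linear order has a unique *greedy* base, tight on all its prefixes. The bases tight on a chain $\varnothing=Y_0\subset\dots\subset Y_t=V$ form the product of the base polyhedra of the minors $W\mapsto h(Y_{i-1}\cup W)-h(Y_{i-1})$. They are the convex combinations of the greedy bases of orders having all $Y_i$ as prefixes.
- **(F2)** The maximum $\hat h(p)=\max_{y\in B(h)}p\cdot y$ is attained by the greedy base for decreasing $p$. Moreover, $\hat h(p\vee q)+\hat h(p\wedge q)\le\hat h(p)+\hat h(q)$.
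- **(F3)** $\min h=\max_{y\in B(h)}\sum_v\min\{y_v,0\}$.
- **(F4)** $B(h+h')=B(h)+B(h')$. The bases within $\ell_\infty$-distance $R$ of a base $m$ are the bases of $Z\mapsto m(Z)+\min_U\{h(U)-m(U)+R|U\triangle Z|\}$.

As in the algorithms cited above, one base of $b$ is given. For a base $m$ and $u\ne v$, a *call* to the oracle returns the *exchange capacity*
$$c_m(u,v)=\max\{\alpha: m+\alpha(\chi_u-\chi_v)\in B(b)\}=\min\{b(Z)-m(Z):u\in Z,\ v\notin Z\}.$$
It is concave in $m$, and transitive: $c_m(u,w)\ge\min\{c_m(u,v),c_m(v,w)\}$. The smallest tight set containing $u$ is $T(u)=\{u\}\cup\{v:c_m(u,v)>0\}$.

Every set is a union of intersections of minimizers in the formula above, so
$$b(Z)-m(Z)\le\sum_{u\in Z,\,v\notin Z}c_m(u,v).\tag{2.1}$$
By Hoffman's circulation theorem, every base is therefore of the form $m+\sum\alpha_{uv}(\chi_u-\chi_v)$ with $0\le\alpha_{uv}\le c_m(u,v)$. Conversely, by convexity, such a vector is a base whenever
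$$\alpha\ge0\quad\text{and}\quad\sum\alpha_{uv}/c_m(u,v)\le1.\tag{2.2}$$

A *state* is a pair $(x,m)$ with $f\le x\le g$ and $m\in B(b)$. Its *excess* is $e=\Psi_x-m$, and its *mass* is $\sum_v\max\{e(v),0\}$. We look for a state of mass zero. By (F4) and Hoffman's theorem, $B(F)$ is the set of the vectors $-e$.

Let $r_x(u,v)=(g-x)(uv)+(x-f)(vu)$, where a missing arc contributes zero. Then
$$\sigma(Z):=b(Z)-m(Z)+\sum_{u\in Z,\,v\notin Z}r_x(u,v)=F(Z)+e(Z).\tag{2.3}$$
We have $\sigma\ge 0$, and we call $Z$ *closed* if $\sigma(Z)=0$.

The *$R$-truncation* at a state allows each coordinate of $x$ and $m$ to change by at most $R$. By (F4) it is again an instance of our problem, whose functions we denote by $b_R,F_R,\sigma_R$. One call gives one of its exchange capacities.

**Lemma 2.1.** *Suppose that the state has mass at most $R$. Then $F_R\le F$, with equality wherever $F_R<0$. In particular, if the instance is feasible, so is its $R$-truncation.*

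*Proof.* By (F4), $\min\{\sigma,R\}\le\sigma_R\le\sigma$. If $F_R(Z)<0$, then $\sigma_R(Z)<e(Z)\le R$, so $\sigma_R(Z)=\sigma(Z)$. The last claim follows from Theorem 2.1. □

## 3 Preliminaries of the algorithm

An *exchange* along $(u,v)$ adds $\alpha(\chi_u-\chi_v)$ to $m$. It moves $\alpha$ units of excess from $u$ to $v$.

**Remark 3.1.** An exchange along $(u,v)$ with $\alpha>0$ keeps $T(a)$ tight if $v\notin T(a)$, and keeps $T(a)\cup T(u)$ tight otherwise. Hence a new element $w$ enters $T(a)$ only if $v\in T(a)$ and $w\in T(u)$.

It follows that maximal exchanges along $(v_i,v_j)$, for $i=1,\dots,n$ and $j>i$, produce the greedy base of the order $v_1,\dots,v_n$ with $\mathcal O(n^2)$ calls. Transposing two consecutive vertices in a greedy base takes one call.

In the next lemma, parallel arcs and infinite upper bounds are allowed.

**Lemma 3.1.** *Let $Y\subseteq Y'$ be closed, $X\subseteq Y'\setminus Y$, and $k=|X|$. With $\mathcal O(nk+k^3)$ calls, moving excess only inside $Y'\setminus Y$, we can reach a state and a set $W\subseteq X$ such that either chosen one of the following holds.*

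*(i) $Y\cup W$ is closed, $e\ge0$ on $W$, and $e\le0$ on $X\setminus W$.*

*(ii) $Y'\setminus W$ is closed, $e\le0$ on $W$, and $e\ge0$ on $X\setminus W$. In this case no non-positive excess has become positive.*

*Proof.* (i) Number the vertices of $U=Y'\setminus Y$ from 1. Each starts with level $\varphi(u)=0$ and pointer $\pi(u)=1$. A vertex $u\in X$ is active if $e(u)>0$ and $\varphi(u)\le k$. Repeatedly take an active $u$ of highest level.

- If $\pi(u)>|U|$, lift $u$ by one level and reset its pointer.
- Otherwise let $v=\pi(u)$. If $\varphi(v)=\varphi(u)-1$, push as much of $e(u)$ as possible to $v$, first along arcs and then by an exchange. If $e(u)$ is still positive, advance the pointer.

We maintain, in the lexicographic order,
$$(\varphi(w),w)\ge(\varphi(u)-1,\pi(u))\quad\text{whenever }u,w\in U\text{ and }\big(r_x(u,w)>0\text{ or }w\in T(u)\big).$$
Lifts, pointer moves and pushes along arcs clearly preserve this. If an exchange along $(u,v)$ brings $w$ into $T(a)$, Remark 3.1 gives
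$$(\varphi(w),w)\ge(\varphi(u)-1,\pi(u))=(\varphi(v),v)\ge(\varphi(a)-1,\pi(a)).$$

No non-negative excess ever becomes negative. Thus the vertices above level 0 belong to $X$ and have $e\ge0$. If no vertex of $X$ has positive excess at the end, take $W=\varnothing$. Otherwise all such vertices are on level $k+1$, and one of the levels $1,\dots,k$ is empty. Let $W$ be the set of vertices above that level. Since $Y$ and $Y'$ are still closed, the invariant shows that $Y\cup W$ is closed.

A vertex makes at most $n$ pointer-advancing pushes from level 1, and at most $k$ from each higher level. Every other push annuls an excess. By the highest level rule there are at most $k$ of these between consecutive lifts, and there are at most $k(k+1)$ lifts.

(ii) Apply (i) to the reversed graph, the function $Z\mapsto b(V\setminus Z)$ and the base $-m$. □

With $Y=\varnothing$ and $X=V$, this lemma solves the whole problem. We may therefore assume that $n$ exceeds a suitable constant.

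**Lemma 3.2.** *Let $q,q'\in\mathbb R^V$ differ in every coordinate, and let $U=\{v:q_v<q'_v\}$. Let $y,y'$ be bases of the same function, tight on all sets $\{q\le t\}$ and $\{q'\le t\}$, respectively. Then $y(U)\ge y'(U)$.*

*Proof.* By (F1) we may assume that $y$ and $y'$ are greedy. Perturb $q$ and $q'$ so that they induce the corresponding orders, and so that the order changes by single transpositions along the segment from $q'$ to $q$. When $u$ moves ahead of $v$, the greedy base changes by a non-negative multiple of $\chi_u-\chi_v$. In that case $q_u-q'_u<q_v-q'_v$, so $v\in U$ implies $u\in U$. Hence the total on $U$ never decreases. □

For $\Delta>0$, the *$\Delta$-blocks* of a base $m$ are the classes of the equivalence "$u=v$, or both $c_m(u,v)$ and $c_m(v,u)$ are at least $\Delta$".

**Lemma 3.3.** *If $m+d$ and $m-d$ are bases, then $\sum_K|d(K)|\le2n\Delta$, where $K$ runs over the $\Delta$-blocks of $m$.*

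*Proof.* Put $s=b-m$, so that $|d(Z)|\le s(Z)$ for all $Z$. We maintain pairs $P\subset P'$ whose differences partition $V$ into unions of blocks, starting with $(\varnothing,V)$.

If $P'\setminus P$ contains two blocks, some $Z$ with $s(Z)<\Delta$ separates them, and $Z$ splits no block. Replace the pair by $(P\cap Z,P'\cap Z)$ and $(P\cup Z,P'\cup Z)$. By sub-modularity, the total of $s(P)+s(P')$ grows by at most $2\Delta$. After fewer than $n$ steps the differences are the blocks, and $|d(P'\setminus P)|\le s(P)+s(P')$. □

Suppose that the classes of a preorder $\preceq$ are listed in a linear extension, and that a preorder $\preceq'$ contains $\preceq$. A *conflict* is a pair $u\preceq'v$ such that the class of $u$ is listed strictly after that of $v$.

**Lemma 3.4.** *There is a polynomial time rule for choosing the linear extension with the following property. Let $\preceq_1\subseteq\dots\subseteq\preceq_{N+1}$, and let $\nu_t$ be the largest number of vertex-disjoint conflicts of $\preceq_{t+1}$ with the list chosen for $\preceq_t$. Then*
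$$\sum_t\nu_t=\mathcal O\big((n\log^2n+N)\log^7n\big).$$

*Proof.* Add a vertex $o$ strictly below all others. A *potential* is a vector $p$ with entries in $[0,1]$, with $p_o=0$, and with $p_u\le p_v$ whenever $u\preceq v$. Join comparable vertices by an edge of length $\sqrt{|p_u-p_v|}$, and let $\rho_p\le2$ be the resulting distance. Put
$$S_r(u,\rho)=\sum_w\exp(-\rho(u,w)/r),\qquad \Phi(p)=-\sum_{u,r}\ln S_r(u,\rho_p),$$
where $r$ runs over the powers of two in $[n^{-2},2]$. Distances are concave in $p$, hence so is $\Phi$. Also $-\mathcal O(n\log^2n)\le\Phi\le0$. Let $M$ be its maximum.

The rule lists the classes by increasing $p$, where $p$ satisfies $\Phi(p)\ge M-2$ and strictly comparable vertices differ by at least $n^{-3}$. To see that such a $p$ exists, mix a maximizer, with weight $n^{-2}$, with a potential whose gaps are at least $1/n$. This loses less than 1. The ellipsoid method [10] finds $p$ in polynomial time.

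Let $p'$ be a maximizer for $\preceq'$, with value $M'$ and distance $\rho'$. It is also a potential for $\preceq$. Put $h=p'-p$ and $\rho=\rho_p$, and let $\bar\rho$ be the distance of $(p+p')/2$ with respect to $\preceq$.

On the edges of a $\bar\rho$-shortest path from $u$ to $w$, let $s_i$ and $s_i'$ be the absolute differences of $p$ and $p'$. Put $t_i=\sqrt{(s_i+s_i')/2}$ and $y_i=t_i-(\sqrt{s_i}+\sqrt{s_i'})/2\ge0$. Then $(\sqrt{s_i}-\sqrt{s'_i})^2\le8t_iy_i$, so $|s_i-s_i'|\le2t_i\sqrt{8t_iy_i}$. Summing and using Cauchy–Schwarz gives $(h_u-h_w)^2\le32\bar\rho(u,w)^3\sum y_i$. Therefore
$$\bar\rho(u,w)-\frac{\rho(u,w)+\rho'(u,w)}2\ \ge\ \frac{(h_u-h_w)^2}{32\,\bar\rho(u,w)^3},\tag{3.1}$$
with right side 0 if $\bar\rho(u,w)=0$. By (3.1) and Cauchy–Schwarz, the *gains*
$$\ln\frac{S_r(u,\rho)\,S_r(u,\rho')}{S_r(u,\bar\rho)^2}$$
are non-negative. Their sum over all $u$ and $r$ is at most $M-M'+2$. It suffices to show that every conflict $(u,v)$ has an end with a gain $\Omega(\log^{-7}n)$, since the differences $M-M'$ telescope.

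Let $L=\bar\rho(u,v)$. The two vertices lie in different classes, so $L\ge(2n^3)^{-1/2}$. Choose scales $r_1\in(L/(16\ln n),L/(8\ln n)]$ and $r_2\in[L,2L)$. Since $p_u\ge p_v$, we have $0\le p'_v-p'_u\le h_v-h_u$.

*Case 1: $h_v-h_u\le r_1^2$.* Then $\rho'(u,v)\le r_1$. The open $\bar\rho$-balls $K_u,K_v$ of radius $L/2$ are disjoint. They carry a $1-o(1)$ fraction of $S_{r_1}(u,\bar\rho)$ and $S_{r_1}(v,\bar\rho)$, respectively.

Let $a_u=\sum_{w\in K_u}\exp(-\rho'(u,w)/r_1)$, and define $a_v$ likewise. By symmetry assume $a_v\ge a_u$. Then $S_{r_1}(u,\rho')\ge(1+\exp(-1))a_u$. Cauchy–Schwarz on $K_u$ gives $S_{r_1}(u,\rho)\,a_u\ge(1-o(1))S_{r_1}(u,\bar\rho)^2$. So $u$ has a gain of at least $1/4$.

*Case 2: $h_v-h_u>r_1^2$.* Let $\mu_u$ be the distribution proportional to $\exp(-\bar\rho(u,\cdot)/r_2)$. It is within a factor $\exp(2)$ of $\mu_v$. Every $h_w$ differs from $h_u$ or from $h_v$ by at least $r_1^2/2$. Hence for one of the two ends, say $u$, the vertices $w$ with $|h_w-h_u|\ge r_1^2/2$ have $\mu_u$-measure $\Omega(1)$.

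Those with $\bar\rho(u,w)>2r_2\ln n$ have measure $o(1)$. For the others, (3.1) is $\Omega(r_2/\log^7n)$. By the Cauchy–Schwarz and Jensen inequalities, the gain of $u$ at scale $r_2$ is at least $2/r_2$ times the $\mu_u$-average of the left side of (3.1). This is $\Omega(\log^{-7}n)$. □

Finally, we need a cutting plane method whose trial points move little. Fix at most $n^2$ vectors $w_i\in[-\ell,\ell]^V$, a polyhedron $Q$, and $\varepsilon>0$ with $1\le\ell/\varepsilon\le n^{\mathcal O(\log n)}$. We keep a list of inequalities $z(Z)\le t_Z$. A probability vector $\pi$ is *admissible* if its *target* $z=\sum\pi(i)w_i$ lies in $Q$ and satisfies the list.

**Lemma 3.5.** *There is a rule for choosing admissible vectors $\pi_1,\pi_2,\dots$ with the following property. If, between consecutive choices, the list receives an inequality that the last target violates by more than $\varepsilon$, then there are $\tilde{\mathcal O}(n)$ choices, and*
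$$\sum_i\max_t\pi_t(i)=\tilde{\mathcal O}(1).$$
*For rational data of polynomial size, the rule runs in polynomial time.*

*Proof.* Consider an admissible $\pi$ and an ellipsoid $E=\{z+Sy:\|y\|\le1\}$ centered at its target, with $S$ positive definite. Require that $E\subseteq[-2\ell,2\ell]^V$ and that $E$ satisfy the listed inequalities relaxed by $\varepsilon$. Maximize
$$\ln\det S-n\sum_i\pi(i)\ln\pi(i).$$
This is a convex program, and we solve it within $\tau=1/200$ by [10]. Let $M_t$ be its optimum at the $t$th choice. We can always take $S$ to be $\varepsilon/\sqrt n$ times the identity, so all $M_t$ lie in an interval of length $\tilde{\mathcal O}(n)$.

We claim the following. If the center of $E$ is outside $E'$, their convex hull contains an ellipsoid, centered at the midpoint of the two centers, of volume at least $(\frac{33}{32}\operatorname{vol}E\operatorname{vol}E')^{1/2}$.

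After an affine map, $E$ is the unit ball with center $-v$, and $E'$ has center $v$ and matrix $S$, with $\|S^{-1}v\|>1/2$. If $S$ has an eigenvalue at most $1/4$, then $(E+E')/2$ gains a factor $5/4$ over the geometric mean. Otherwise $v^TS^{-1}v\ge1/16$. With $\alpha=\|p\|$ and $\beta=\|Sp\|$, the support function of the hull is $\frac{\alpha+\beta}2+|v\cdot p+\frac{\beta-\alpha}2|$. Its square is at least
$$\frac{(\alpha+\beta)^2}4+\frac{(v\cdot p)^2}2-\frac{(\beta-\alpha)^2}4\ \ge\ p^T\Big(S+\frac{vv^T}2\Big)p.$$
So the hull contains the ellipsoid with center 0 and matrix $(S+vv^T/2)^{1/2}$, which proves the claim.

Apply the claim to choices $t$ and $t+1$, and average their probability vectors. The result is feasible at time $t$, so
$$M_t\ge\tfrac12(M_t+M_{t+1})-\tau+\tfrac12\ln\tfrac{33}{32}.$$
Thus $M_t-M_{t+1}>1/50$, and there are $\tilde{\mathcal O}(n)$ choices.

The entropy of $(\pi+\pi')/2$ exceeds the average of the two entropies by at least $\frac14\|\sqrt\pi-\sqrt{\pi'}\|^2$. Averaging the solutions at times $s<t$ therefore gives
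$$n\|\sqrt{\pi_s}-\sqrt{\pi_t}\|^2\le2(M_s-M_t)+4\tau.$$
The sum of $\|\sqrt{\pi_s}-\sqrt{\pi_t}\|^2$ over all dyadic time intervals $[s,t]$ is then $\tilde{\mathcal O}(1)$. Each $\sqrt{\pi_t}$ is $\sqrt{\pi_1}$ plus $\mathcal O(\log n)$ increments over such intervals. Cauchy–Schwarz in each coordinate (the Rademacher–Menshov argument) gives the second bound. □

## 4 The algorithm

Put
$$\eta=n^{-3},\qquad J=\lceil\log_2n\rceil,\qquad I=\lceil(J+7)\log_2n\rceil,\qquad D=512\,n(I+1).$$
The algorithm maintains a state $(x,m)$, numbers $R$ and $\xi$, and partitions $\mathcal P_0,\dots,\mathcal P_I$ of $V$, with two invariants:

- **(I1)** The mass is at most $R$, and $\xi\le R\le3\xi$.
- **(I2)** $c_m(u,v)\ge2^{-i}\xi$ for distinct $u,v$ in the same class of $\mathcal P_i$.

The inequality $R\le3\xi$ is assumed for now and verified in Theorem 5.1.

There are two procedures. A *round* either lowers $R$ by a constant factor or merges many classes of the partitions. A *local search* lowers the mass as far as it can while moving only $\sqrt n$ vertices in a fixed order. It allows the rounds to skip long ranges of scales.

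### 4.1 Rounds

A round works in the $R$-truncation at $(x,m)$. Put
$$s=b_R-m,\qquad\gamma_j=n^{j-J-7}R,\qquad\varepsilon=\eta2^{-I}R/4.$$
For $d\in B(s)$ and a pair $a=(u,v)$, let $c(d;a)$ be the truncated exchange capacity at $m+d$.

We first compute all $c(0;a)=\min\{c_m(a),R\}$. Let $c_a$ be $c(0;a)$ rounded down to $R$ times a power of two, or 0 if $c(0;a)=0$. Put $w_a=c_a(\chi_u-\chi_v)$ and $\mathcal A_j=\{a:c_a\ge\gamma_j\}$. The *$j$-length* of a vector $z$ is the least $\sum\omega_a$ with $\omega\ge0$ and $z=\sum_{a\in\mathcal A_j}\omega_aw_a$.

Let $\operatorname{res}(z)$ be the least sum of the positive entries of $\Psi_{x'}-m-z$, over all $x'$ within the truncated bounds. We fix a polyhedron $Q$ with
$$\{\operatorname{res}\le(1+\eta)R/2\}\subseteq Q\subseteq\{\operatorname{res}\le(1/2+\eta)R\}.$$
To obtain it, round $e$ and the bounds on $x'-x$ to multiples of $\varepsilon$ in the linear program for $\operatorname{res}$, and bound its value by $(1/2+3\eta/4)R$. In units of $R$, all data passed to Lemma 3.5 are then short rationals.

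For every non-singleton class of every $\mathcal P_i$, choose a directed cycle through its vertices. The $\tilde{\mathcal O}(n)$ pairs on these cycles are the *guards*.

The round goes through *stages* $j=0,\dots,J$ until one succeeds. All stages share one list of inequalities, initially empty. Stage $j$ puts $\beta=2^{-j}$, $d=0$ and $\Theta=0$. It applies Lemma 3.5 to the vectors $(D/\beta)w_a$, $a\in\mathcal A_j$, and the zero vector. The stage *fails* when no admissible $\pi$ exists.

For a choice $\pi$ with target $z$, put $\omega=D\pi$, so that $\beta z=\sum\omega_aw_a$. Let $\bar\omega$ be the coordinatewise maximum of the vectors $\omega$ chosen so far in the stage. Each choice starts a *run*, with four steps.

1. Multiply $d$ and $\Theta$ by $1-\eta$, and call the new vector $d_0$. Write
$$d(\theta)=(1-\theta)d_0+\theta\beta z,\qquad\kappa_a=\min\{1,4c(d_0;a)/c_a\}.$$
By concavity, $\kappa_a\ge\eta$.

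2. Draw $\mathcal O(\log n)$ independent *copies* $\omega'\ge0$, each with at most $n+1$ non-zero entries, such that $\sum\omega'_aw_a=\beta z$, $\sum\omega_a'\le D$ and $\mathbb E\,\omega'=\omega$. To draw a copy, repeatedly move $\pi$ along an affine dependence of its support until an entry vanishes, choosing the direction at random with mean displacement zero. Let $\Gamma(\theta)$ be the minimum over the copies of $\sum\omega'_a/(\kappa_a+\theta)$.

3. Start from $\theta=0$. A *trial* considers
$$\theta'=\min\Big\{\theta+\frac1{16\,\Gamma(\theta)},\ \theta_{\max}\Big\},\qquad\theta_{\max}=\frac{1/2-\Theta}{1-\Theta}.$$
It tests the inequality
$$c(d(\theta');a)\ge(1-\theta')c(d_0;a)+\theta'\big[(1-\beta/2)c(0;a)-2\beta\varepsilon\big]\tag{4.1}$$
on the guards, on the supports of the copies, and on $\mathcal O(\log n)\sum\bar\omega_a$ fresh pairs sampled proportionally to $\bar\omega$. If all pairs pass, accept $\theta\leftarrow\theta'$. Continue until a pair fails or $\theta=\theta_{\max}$.

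4. With the last accepted $\theta$, put $d\leftarrow d(\theta)$ and $\Theta\leftarrow(1-\theta)\Theta+\theta$. If $\theta=\theta_{\max}$, the stage *succeeds*. Otherwise some $a=(u,v)$ failed at $\theta'$. A maximal exchange along $a$ at $m+d(\theta')$, followed by $n$ calls, gives $Z=T(u)$ with $v\notin Z$ and $s(Z)=d(\theta')(Z)+c(d(\theta');a)$. Add $z(Z)\le t_Z$ to the list, where $t_Z$ is $s(Z)/2$ rounded up to a multiple of $\varepsilon$.

At all times $d=\Theta\beta\bar z$, where $\bar z$ is a convex combination of the targets of the stage. On success $\Theta=1/2$. We then take $\bar x$ attaining $\operatorname{res}(\bar z)$ and set
$$m\leftarrow m+\frac d2,\quad x\leftarrow x+\frac\beta4(\bar x-x),\quad R\leftarrow\Big(1-\frac\beta8+\eta\Big)R,\quad\xi\leftarrow\Big(1-\frac\beta8-\eta\Big)\xi.$$
The new $\mathcal P_i$ consists of the $2^{-i}\xi$-blocks of the new base, computed in the truncation used by the round.

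**Lemma 4.1.**

*(i) Every trial point lies in $B(s)$. Every added inequality is violated by the current target by more than $\varepsilon$.*

*(ii) After a successful stage the mass is at most $R$, (I2) holds, and the old $\mathcal P_i$ refines the new one.*

*(iii) If stage $J$ fails, a violating set can be found with $\mathcal O(n^2)$ calls.*

*Proof.* (i) For $a\in\mathcal A_j$ we have $c_a\ge8\varepsilon$. If $a$ passes (4.1) at $\theta\le1/2$, then
$$c(d(\theta);a)\ge\frac{c_a}4\big((1-\theta)\kappa_a+\theta\big)\ge\frac{c_a}8(\kappa_a+\theta).\tag{4.2}$$
This holds for the supports of the copies at every accepted $\theta$, including $\theta=0$. Put $\lambda=(\theta'-\theta)/(1-\theta')\le1/(8\Gamma(\theta))$. Condition (2.2), applied to the best copy, gives $d(\theta)+\lambda\beta z\in B(s)$. The point $d(\theta')$ is this vector multiplied by $(1-\theta')/(1-\theta)$, and $0\in B(s)$.

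For the set $Z$ of step 4 we have $s(Z)-d_0(Z)\ge c(d_0;a)$ and $s(Z)\ge c(0;a)$. The failure of (4.1) therefore yields
$$s(Z)-\beta z(Z)<(1-\beta/2)s(Z)-2\beta\varepsilon.$$
Hence $z(Z)>s(Z)/2+2\varepsilon\ge t_Z+\varepsilon$.

(ii) In terms of the old $R$, convexity bounds the new mass by $(1-\beta/4)R+(\beta/4)(1/2+\eta)R$. Every guard satisfies
$$c(d;a)\ge(1-\Theta\beta/2)c(0;a)-2\Theta\beta\varepsilon$$
throughout the stage, by concavity in step 1 and by (4.1) in step 4. So at the end
$$c(d/2;a)\ge(1-\beta/8)c(0;a)-\varepsilon/2.$$
For a guard of $\mathcal P_i$ this is at least the new value of $2^{-i}\xi$. By transitivity, every old class lies in a new one. Truncation only lowers capacities, so (I2) holds.

(iii) Let $Q'$ be the polytope of vectors that satisfy the list and have $J$-length at most $2^JD$. It contains 0 and is disjoint from $Q$. Linear programming gives $p$ with $p\cdot z'<p\cdot z$ for all $z'\in Q'$ and $z\in Q$.

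Take any $y\in B(s)$, written as $\sum\alpha_a(\chi_u-\chi_v)$ with $0\le\alpha_a\le c(0;a)$. Consider the instance with function $s$ and one arc $vu$ with bounds $[0,\alpha_a]$ for each $a=(u,v)\in\mathcal A_J$. The zero flow is feasible in it, and the state $(\alpha,y)$ has mass at most $2n^2\gamma_J$. Lemma 2.1 gives $y'\in B(s)$ of $J$-length at most $2n^2$, with $\|y'-y\|_1\le2n^3\gamma_J\le\eta R$. Thus $y'/2\in Q'$.

Take also any $y''=\Psi_{x'}-m$ with $x'$ within the truncated bounds. The flow $(x+x')/2$ shows that $(y''+y'-y)/2\in Q$. Consequently $p\cdot y<p\cdot y''$.

The differences $y-y''$ form $B(F_R)$, so $\hat F_R(p)<0$. By (F2), $F_R$ is negative on a prefix of the decreasing order of $p$. By Lemma 2.1 this prefix is violating. One greedy base gives the values of $F$ on all prefixes. □

### 4.2 Local search

A pair $(u,v)$ is *large* if $r_x(u,v)\ge n^4R$ or $c_m(u,v)\ge n^4R$. By (2.1) and (2.3),
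$$F(Z)\le n^6R\quad\text{if no large pair leaves }Z.\tag{4.3}$$
Write $v\preceq u$ if $v$ is reachable from $u$ by large pairs, and call the classes of $\preceq$ *clusters*. List them by the rule of Lemma 3.4, and refine the list to a *reference order* on $V$. Finding the large pairs and the greedy base of this order takes $\mathcal O(n^2)$ calls.

The *auxiliary instance* is the $R$-truncation with an artificial arc of bounds $[0,\infty)$ added for every ordered pair inside a cluster. Its function $F'$ equals $F_R$ on unions of clusters and $+\infty$ elsewhere.

**Lemma 4.2.** *Let $X$ be a union of clusters with $|X|\le\sqrt n$, and let $N_1,\dots,N_t$ be the other clusters, in order. With $\tilde{\mathcal O}(n^{3/2})$ calls we can find a violating set, or a state of the auxiliary instance with $e=0$ on $X$ and closed sets*
$$\varnothing=Y_0\subset\dots\subset Y_t=V,\qquad Y_i\setminus X=N_1\cup\dots\cup N_i.$$

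*Proof.* Put $S_i=N_1\cup\dots\cup N_i$. We first find nested sets $Y_i$, where $Y_i$ minimizes $F'$ subject to $Y_i\setminus X=S_i$.

We use only orders that agree with the reference order outside $X$. For such an order, take the greedy base. Put forward arcs at their upper bounds, backward arcs at their lower bounds, and artificial arcs at 0. Every prefix that is a union of clusters is then closed. If $Y$ and $Y\cup X'$ are two such prefixes, Lemma 3.1(i) and (2.3) give a set $W\subseteq X'$ minimizing $F'(Y\cup W)$. We record $W$ and undo the pushes.

Do this first with $X'=X$, for $Y=\varnothing$ and for $Y=S_t$. A negative minimum gives a violating set, by Lemma 2.1. Otherwise $Y_0=\varnothing$ and $Y_t=V$ are minimizers.

Suppose that $Y_k\subset Y_l$ are known, and let $i$ be midway between $k$ and $l$. If $Z$ is a minimizer for $i$, so is $(Z\cup Y_k)\cap Y_l$, by sub-modularity and the minimality of $Y_k$ and $Y_l$. We therefore find $Y_i$ by taking $Y=Y_k\cup S_i$ and $X'=X\cap(Y_l\setminus Y_k)$. Placing $X'$, and afterwards making $Y_i$ a prefix, takes $\mathcal O(n|X'|)$ transpositions. The sets $X'$ at one depth of the recursion are disjoint, so the total is $\mathcal O((n|X|+|X|^3)\log n)$ calls.

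Now all $Y_i$ are closed. Apply Lemma 3.1(i) to $X\cap(Y_i\setminus Y_{i-1})$. Since $F'(Y_{i-1}\cup W)=F'(Y_{i-1})-e(W)$, minimality forces $e(W)=0$. So no positive excess remains on this part of $X$. Then apply Lemma 3.1(ii). Since $F'(Y_i\setminus W)=F'(Y_i)+e(W)$, no negative excess remains either. □

The local search starts with $X=\varnothing$ and a zero *load* on every cluster. While $|X|\le\sqrt n$, it does the following.

1. Apply Lemma 4.2. Stop if a violating set is found, or if $M=\sum_i|e(N_i)|$ is zero.
2. Raise the loads of the $N_i$ at the rates $|e(N_i)|$ until the load of some $N_i$ equals $|N_i|$. Add that cluster to $X$.

Unless a violating set was found, we take the state with the smallest $M$ and delete its artificial flow. The total excess of each cluster is unchanged, and each vertex has $|e(v)|\le2nR$.

We then gather the excess of each cluster at one of its vertices, along paths of large pairs. The amounts sent, summed over all pairs, total at most $2n^3R$. Each large pair still has an arc residual or an untruncated exchange capacity of at least $n^4R-nR$. By (2.2), all these moves can be made together. The result is a state $(x',m')$ of the original instance, of mass $R'=M/2$.

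### 4.3 The main loop

**Algorithm 1**

```
x ← f;  m ← the given base;  R ← ξ ← mass of (x,m)
if R = 0 then return x
every P_i ← the partition into singletons
loop                                               ▷ one phase
    local search, giving a state (x',m') of mass R'
    if R' = 0 then return x'
    R* ← min{R,R'} / n^8
    if nR' < R then
        λ ← nR'/R
        (x,m) ← λ(x,m) + (1−λ)(x',m')
        R ← (1+1/n)λR;  ξ ← λξ
    end if
    while R > R* do perform a round
end loop
```

The algorithm also stops as soon as either procedure finds a violating set.

**Remark 4.1.** The mixing step gives mass at most $\lambda R+R'=(1+1/n)\lambda R$. By concavity, every exchange capacity keeps at least a fraction $\lambda$ of its value. So (I2) holds with the *same* partitions, however small $\lambda$ is.

## 5 Complexity

**Lemma 5.1.** *A round makes $\tilde{\mathcal O}(n^2)$ calls in expectation, and polynomially many operations on every execution.*

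*Proof.* Fix a stage. By Lemmata 3.5 and 4.1(i), it has $\tilde{\mathcal O}(n)$ runs, and $\sum\bar\omega_a=\tilde{\mathcal O}(n)$. A trial, or the start or end of a run, thus takes $\tilde{\mathcal O}(n)$ calls. Since $\Gamma\le D/\eta$, the number of trials is always polynomial. It remains to show that there are $\tilde{\mathcal O}(n)$ trials with high probability.

Put $H(\theta)=\sum\omega_a/(\kappa_a+\theta)$. With suitable constants in the numbers of copies and samples, the following hold except with an arbitrarily small inverse polynomial probability.

- In every run, $\Gamma(t)\le2H(t)$ for all $t\in\{0,\eta,2\eta,4\eta,\dots\}$ below 1. This follows from Markov's inequality for each copy.
- In every accepted trial, the pairs violating (4.1) have total $\bar\omega$-weight less than 1.

Let $\theta^*$ be the last accepted value of a run, and put $\Lambda=\sum\omega_a\ln(1+\theta^*/\kappa_a)$. For a grid point $t$ with $0<t\le\theta^*$, at most $1+32\,tH(t)\le1+32\Lambda$ trials start in $[t,2t)$. At most $1+32\min\{\eta,\theta^*\}H(0)\le1+64\Lambda$ trials start in $[0,\eta)$, because $\kappa_a\ge\eta$. So the run has $\mathcal O((1+\Lambda)\log n)$ trials. Moreover,
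$$\Lambda\le D\theta^*+\sum_a\bar\omega_a\ln(1-\theta^*+\theta^*/\kappa_a).\tag{5.1}$$

Each run raises $\Theta$ by at least $\theta^*/2$, and each step 1 lowers it by at most $\eta$. Hence the values $\theta^*$ sum to $\mathcal O(1)$ over the stage.

Now follow $\Pi=\sum\bar\omega_a\ln(1/\kappa_a)\ge0$ from run to run, imagining one more step 1 after the last run. Initially $\Pi=0$. By concavity, step 1 never lowers $\min\{1,4c(d;a)/c_a\}$. By (4.2), a run therefore lowers $\Pi$ by at least the sum in (5.1), apart from an error $2\ln(1/\eta)$ caused by the pairs of total weight less than 1. The growth of $\bar\omega$ raises $\Pi$ by at most $\ln(1/\eta)\sum\bar\omega_a$ in total.

Thus the values $\Lambda$ sum to $\tilde{\mathcal O}(n)$. There are $J+1$ stages, and the other work of the round takes $\mathcal O(n^2)$ calls. □

**Lemma 5.2.** *A round that succeeds at a stage $j\ge1$ lowers $\sum_i|\mathcal P_i|$ by more than $\sqrt n$. Hence the whole execution has $\tilde{\mathcal O}(\sqrt n)$ such rounds.*

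*Proof.* The vector $\bar z$ lies in $Q$ and satisfies the list with which stage $j-1$ failed. Its $(j-1)$-length therefore exceeds $2^{j-1}D$, and that of $d=\beta\bar z/2$ exceeds $D/4$.

Write $d$ as a non-negative combination of the vectors $\chi_u-\chi_v$, at minimum cost, where the unit cost of $a=(u,v)$ is $1/\max\{c_a,\gamma_{j-1}\}$. An optimal solution uses no pair of cost $1/\gamma_{j-1}$. Indeed, compare it with a solution supported on $\mathcal A_j$, and decompose the difference into cycles. A cycle through such a pair has positive cost, since its fewer than $n$ backward pairs each cost at most $1/(n\gamma_{j-1})$. Cancelling that cycle would improve the optimum.

So the minimum cost exceeds $D/4$. By duality there is a vector $p$ with $d\cdot p>D/4$ and
$$p_u-p_v\le1/\max\{c_{(u,v)},\gamma_{j-1}\}\quad\text{for all }u\ne v.\tag{5.2}$$

Let $k$ be the decrease of $\sum_i|\mathcal P_i|$. For every $i$, choose a *terminal* in each old class of $\mathcal P_i$ that is properly contained in a new one. There are at most $2k$ terminals.

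For terminals $u,v$ with $p_u>p_v$, put $h_{uv}=p_v+(p_u-p_v)\chi_Z$, where $u\in Z$, $v\notin Z$ and $s(Z)=c(0;(u,v))$. For the other pairs of terminals, let $h_{uv}$ be the constant $p_u$. No pair leaving $Z$ has capacity above $s(Z)$, so each $h_{uv}$ satisfies (5.2). Also $\hat s(h_{uv})\le2$.

Put $h=\max_u\min_vh_{uv}$, or $h=0$ if there are no terminals. Then $h$ satisfies (5.2) and agrees with $p$ on the terminals. By (F2) and $\hat s\ge0$,
$$d\cdot h\le\hat s(h)\le8k^2.$$

Let $q=p-h$, and let $\Delta_i$ be the new value of $2^{-i}\xi$. By (I2) and (5.2), $q$ varies by at most $4/\Delta_i$ on an old class of $\mathcal P_i$. Since $q$ vanishes on the terminals, it varies by at most $8/\Delta_i$ on a new class. It varies by at most $2/\gamma_0$ on $V$.

Lemma 3.3, applied at $m+d/2$ in the truncation, gives $\sum_K|d(K)|\le4n\Delta_i$ over the new classes of $\mathcal P_i$. Let $q^i$ take, on each of these classes, the value of $q$ at one of its vertices. The new partitions are nested, and
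$$d\cdot q=d\cdot(q-q^0)+\sum_{i=1}^Id\cdot(q^{i-1}-q^i)+d\cdot q^I.$$
The first term is at most $nR\cdot8/\Delta_0\le48n$. Each middle term is at most $4n\Delta_{i-1}\cdot8/\Delta_i=64n$. The last is at most $4n\Delta_I\cdot2/\gamma_0\le8n$, using $d(V)=0$. Therefore
$$128\,n(I+1)=D/4<d\cdot p\le8k^2+64\,n(I+1),$$
and $k>\sqrt n$.

Finally, $\sum_i|\mathcal P_i|$ starts at $n(I+1)$ and never grows, by Lemma 4.1(ii) and Remark 4.1. □

**Lemma 5.3.** *There are $\tilde{\mathcal O}(\sqrt n)$ phases.*

*Proof.* Consider two consecutive phases, starting with bounds $R$ and $R^+$ and with preorders $\preceq$ and $\preceq^+$. Put $\tau=n^6R^+$, and recall that $R^+\le n^{-8}\min\{R,R'\}$. Clusters, $F_R$ and $R'$ refer to the first phase.

If $(u,v)$ is large in the first phase, every $Z$ containing $u$ but not $v$ has $F(Z)\ge n^4R-R>\tau$. By (4.3), the set reachable from $u$ in the second phase contains $v$. Thus $\preceq^+$ contains $\preceq$. By Lemma 3.4 it suffices to find $\sqrt n/6$ disjoint conflicts.

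Take a maximal set of $\nu$ disjoint conflicts. Let $C$ be the union of the clusters all of whose vertices it covers, so that $|C|\le2\nu$. If two clusters conflict, then all pairs between them do, and one of them lies in $C$.

The clusters outside $C$ therefore lie in distinct classes of $\preceq^+$. Moreover, some linear extension of $\preceq^+$ keeps them in their old order, since any obstructing cycle would contain a conflict between two of them. Fix such an extension.

By (4.3) and Lemma 2.1, each prefix $L$ of this list of classes has $F_R(L)\le F(L)\le\tau$. Also $F\ge-R^+$ everywhere, so $F_R\ge-\tau$ everywhere. Each minor of $F_R$ along the chain of prefixes thus has minimum at least $-2\tau$ and total value at most $2\tau$. By (F3) it has a base of $\ell_1$-norm at most $6\tau$. By (F1) we obtain $y'\in B(F_R)$, tight on all the prefixes, with $\|y'\|_1\le6n\tau$.

Consider any iteration of the first local search, with its sets $X$ and $Y_i$, its excess $e$, and $M\ge2R'$. Delete the artificial flow and negate the resulting excess. This gives $y\in B(F_R)$, tight on all $Y_i$, with $y(N)=-e(N)$ for every cluster $N$.

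Let $N^1,N^2,\dots$ be the clusters outside $X\cup C$, in order. Choose $q$ constant on the sets $Y_i\setminus Y_{i-1}$ and strictly increasing along them, with $q=j$ on $N^j$. Choose $q'$ constant on the classes of $\preceq^+$ and strictly increasing along the fixed extension. On $N^j$ let $q'=j+1/4$ if $e(N^j)>0$, and $q'=j-1/4$ otherwise. The remaining values can be chosen so that $q\ne q'$ everywhere.

The set $U=\{q<q'\}$ is a union of clusters. It contains exactly those $N^j$ that have positive excess. Since $e=0$ on $X$, Lemma 3.2 gives
$$\frac M2-\sum_{N\subseteq C}|e(N)|\ \le\ e(U)=-y(U)\ \le\ -y'(U)\ \le\ 6n\tau\ \le\ \frac M6.$$
So in every iteration the clusters in $C$ receive at least a third of the added load.

At the end the total load is at least $|X|>\sqrt n$, while the load on $C$ is at most $|C|$. Hence $2\nu\ge|C|>\sqrt n/3$. □

**Lemma 5.4.** *If $f$, $g$ and $b$ are integral, a feasible sub-modular flow can be turned into an integral one with $\mathcal O(n^2)$ calls.*

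*Proof.* Push flow around undirected cycles of fractional arcs until fewer than $n$ arcs are fractional. This leaves $m=\Psi_x$ unchanged.

Now maintain a chain of tight sets, initially $\varnothing\subset V$, and call its consecutive differences parts. Each part has an integral value of $\Psi_x$, so its boundary is never crossed by exactly one fractional arc. As long as fractional arcs exist, they therefore contain a cycle, possibly a loop, in the graph with the parts contracted.

Pushing around this cycle makes at most one exchange in each part, and these exchanges are independent by (F1). Push until an arc becomes integral, or until the capacity of one exchange $(u,v)$ is exhausted. In the second case, $T(u)$ splits the part of $u$ and refines the chain. There are at most $2n$ such steps, each taking $\mathcal O(n)$ calls. □

We can now put the bounds together.

**Theorem 5.1.** *Given $G$, real bounds $f\le g$, one base of $b$ and an exchange capacity oracle, Algorithm 1 always returns a feasible sub-modular flow or a violating set. It makes $\tilde{\mathcal O}(n^{5/2})$ calls in expectation. On every execution, the number of calls, arithmetic operations on reals, comparisons and random choices is bounded by a polynomial in $n$. For integral $f$, $g$ and $b$, an integral flow is obtained within the same bounds.*

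*Proof.* Consider the execution up to the first moment, if any, at which $R>3\xi$. It has $\tilde{\mathcal O}(\sqrt n)$ phases, by Lemma 5.3. It has $\tilde{\mathcal O}(\sqrt n)$ rounds that succeed at a positive stage, by Lemma 5.2, and each of them multiplies $R$ by at most $1+\eta$.

After the mixing step we have $R\le(n+1)n^8R^*$. A round that succeeds at stage 0 multiplies $R$ by $7/8+\eta$, so a phase has $\mathcal O(\log n)$ such rounds. A round in which all stages fail ends the execution. There are thus $\tilde{\mathcal O}(\sqrt n)$ rounds in all.

The ratio $R/\xi$ starts at 1 and never decreases. It grows by a factor of at most $1+3\eta$ in a round, and $1+1/n$ in a mixing step. So it stays $1+o(1)$, and (I1) holds throughout.

Each round takes $\tilde{\mathcal O}(n^2)$ expected calls, by Lemma 5.1. Each local search applies Lemma 4.2 at most $\sqrt n+1$ times, and so takes $\tilde{\mathcal O}(n^2)$ calls. The total is $\tilde{\mathcal O}(n^{5/2})$.

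The linear and convex programs have rational data of polynomial size. Their data are obtained by rounding ratios of magnitude $n^{\mathcal O(\log n)}$, which is done by binary search. The flow $\bar x$ comes from an ordinary maximum flow computation. All other steps are clearly polynomial.

Only the cost analysis of Lemma 5.1 uses probabilistic estimates, so the answer is always correct. Lemma 5.4 gives the integral flow. □

## 6 Conclusions

The exponent $5/2$ comes from two counts, each of about $\sqrt n$ steps costing about $n^2$ calls. Rounds that make little progress merge many classes, and the mixing step preserves those merges across all scales. Local searches that fail to finish expose many conflicts, and the ordering rule allows only $\tilde{\mathcal O}(n)$ conflicts in total.

The exponent cannot go below 2. Take vertices $s,t$ and two sets $U,W$ of size about $n/2$. Give the arc $ts$ the fixed value 1, and add all arcs from $s$ to $U$ and from $W$ to $t$, with bounds $[0,1]$. For a hidden pair $(u,v)\in U\times W$, let $b(Z)=1$ if $u\in Z$ and $v\notin Z$, and $b(Z)=0$ otherwise. The unique feasible flow reveals the pair. Until the pair is found, the only known base is 0, and every other call returns 0. So $\Omega(n^2)$ expected calls are necessary.

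We leave open whether $\tilde{\mathcal O}(n^2)$ calls suffice for real data, and whether a sub-cubic bound can be reached by a deterministic or a purely combinatorial algorithm.
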